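# High Dimensional Classification via Multi-Stage Ensembles: How Many Stages It Takes to Reach Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

This article studies ensembles of $m$ learners that build a linear classifier in $R$ stages of communication. Each learner holds its own $n$ samples of a two-class Gaussian mixture in dimension $p>n$. The common covariance is unknown, with eigenvalues in a known interval $[a,1]$, $0<a<1$. In the limit $p/n\to\gamma>1$ followed by $m\to\infty$, we prove that the best worst-case excess error achievable with messages of $o(p^2)$ bits is $m^{-\min(1,Ru)+o(1)}$. Here $u\in(0,1)$ is an explicit harmonic measure that depends only on $\gamma$ and $a$. The lower bound places no restriction on what the learners compute, and the exponent is attained with ridge-penalized quadratic losses alone. Thus the rate $1/m$ of least squares on the pooled data is reached when $R>1/u$ and is out of reach when $R<1/u$.

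## 1. Introduction

Suppose that several linear classifiers have been trained for the same task. How much can be gained by combining them? Mai & Liao (2019) addressed this question for Gaussian mixtures, with sample size $n$ and dimension $p$ large and comparable, and $n>p$. They showed that the square loss is optimal among smooth convex losses in unregularized empirical risk minimization (see also Taheri et al., 2020). They also showed that no linear combination of such classifiers improves on least squares, and they observed that some ceiling is inevitable because all members see the same training set.

We lift that restriction by giving each of $m$ learners its own training set. The benchmark is then least squares on the pooled data, whose excess error is of order $1/m$. If $n/p$ stays above one, the average of the bias-corrected local least squares solutions already has this rate. If $n<p$, these solutions are unavailable. The learners may then proceed in stages, as in boosting, each stage building on the members published so far. We ask what $R$ stages can achieve.

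One-stage averaging has been analyzed in high dimensions by Rosenblatt & Nadler (2016) and Dobriban & Sheng (2020; 2021). The bias of a local ridge solution relative to a *regularized* target can be removed by adjusting the penalty (Dereziński et al., 2020; Zhang & Pilanci, 2023). For the unregularized target with $n<p$, rescaling corrects the bias under isotropy, but an unknown anisotropic covariance remains an obstacle (Boharon & Dar, 2026). Multi-stage Newton-type methods work best when each local Hessian is close to the global one (Shamir et al., 2014; Jordan et al., 2019), which fails for $n<p$. The standard guarantee for accelerated gradient descent requires a number of stages proportional to $\log m$.

The closest lower bounds we know are those of Arjevani & Shamir (2015). They concern specially constructed local objectives and, beyond one stage, algorithms satisfying a structural assumption. Lower bounds for i.i.d. data, such as those of Braverman et al. (2016), count total bits rather than stages. Those of Simchowitz et al. (2018) for spiked random matrices count matrix–vector products. We know of no earlier result that determines the multi-stage exponent for i.i.d. data and unrestricted local computation.

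Our findings, for a Gaussian mixture with covariance spectrum in $[a,1]$ and with $p/n\to\gamma>1$ before $m\to\infty$, are as follows.

- Signed combinations of ridge solutions, chained over $R$ stages, have excess error at most $m^{-\min(1,Ru)+o(1)}$. If $(R-1)u>1$, a variant also matches the leading constant in the mean square error of pooled least squares.
- No $R$-stage procedure with messages of $o(p^2)$ bits outputs a linear classifier with a better worst-case exponent. With order $p^2\log p$ bits, the learners could simply publish their data.
- Unless $1/u$ is an integer, exactly $\lceil 1/u\rceil$ stages are needed for the rate $1/m$. This number is at least two, and for fixed $\gamma$ it grows like the square root of the condition number $1/a$.

Section 2 sets up the problem. Section 3 constructs the ensemble, Section 4 treats its optimality, and Section 5 computes $u$. The remaining proofs are given in full in the Supplementary Material.

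## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\boldsymbol\beta\|_{\mathbf C}^2=\boldsymbol\beta^{\mathsf T}\mathbf C\boldsymbol\beta$. A scalar added to a matrix stands for a multiple of the identity. The symbols $o(1)$, $o_P(1)$ and $O_P(1)$ refer to $p\to\infty$ with $m$ fixed, unless stated otherwise, and apply to vectors through their norms. Constants implied by $\lesssim$ and $\gtrsim$ depend only on $\gamma,a,\Delta,R$.

A sample consists of a uniform label $y=\pm1$ and a feature vector $\mathbf x\sim\mathcal N(y\boldsymbol\mu,\mathbf C)$. There are $m$ independent training sets of $n$ i.i.d. samples.

**Assumption 1** (Growth rate and parameters). *We have $p/n\to\gamma\in(1,\infty)$. For fixed $a\in(0,1)$ and $\Delta>0$, the parameters belong to*
$$\Theta_p=\{(\boldsymbol\mu,\mathbf C):\ a\mathbf I\preceq\mathbf C\preceq\mathbf I,\ \ \boldsymbol\mu^{\mathsf T}\mathbf C^{-1}\boldsymbol\mu=\Delta^2\}.$$

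**Assumption 2** ($R$-stage ensemble). *At each of $R$ stages, all learners simultaneously publish strings of $b_p=o(p^2)$ bits. Each string is a measurable function of the learner's training set, the strings of earlier stages, and a shared random seed. The output $\hat{\boldsymbol\beta}\in\mathbb R^p$ is a measurable function of all strings and the seed.*

The Bayes classifier has direction $\boldsymbol\theta=\mathbf C^{-1}\boldsymbol\mu$. The rule $\operatorname{sign}(\boldsymbol\beta^{\mathsf T}\mathbf x)$ has error $\mathcal M_{\rm C}(\boldsymbol\beta)=Q(\Delta\cos\vartheta)$, where $Q$ is the Gaussian tail function and $\vartheta$ is the $\mathbf C$-angle between $\boldsymbol\beta$ and $\boldsymbol\theta$. We set $\vartheta=\pi/2$ for $\boldsymbol\beta=\mathbf 0$. An ensemble is judged by
$$\mathcal E_p(\hat{\boldsymbol\beta})=\sup_{\Theta_p}\mathbb E\,\mathcal M_{\rm C}(\hat{\boldsymbol\beta})-Q(\Delta).$$

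Let $\boldsymbol\beta^\parallel$ be the $\mathbf C$-orthogonal projection of $\boldsymbol\theta$ on $\mathbb R\boldsymbol\beta$. Then
$$\|\boldsymbol\beta^\parallel-\boldsymbol\theta\|_{\mathbf C}^2=\Delta^2\sin^2\vartheta\le2\Delta^2(1-\cos\vartheta)\le4\|\boldsymbol\beta-\boldsymbol\theta\|_{\mathbf C}^2.$$
Since the Gaussian density is bounded above and below on $[-\Delta,\Delta]$,
$$\|\boldsymbol\beta^\parallel-\boldsymbol\theta\|_{\mathbf C}^2\lesssim\mathcal M_{\rm C}(\boldsymbol\beta)-Q(\Delta)\lesssim\|\boldsymbol\beta-\boldsymbol\theta\|_{\mathbf C}^2.\tag{1}$$

The vectors $y_i\mathbf x_i\sim\mathcal N(\boldsymbol\mu,\mathbf C)$ are independent of the labels. Let $\hat{\boldsymbol\mu}_k$ and $\mathbf S_k$ be their sample mean and unbiased sample covariance in training set $k$. These two statistics are independent. With $N=n-1$, the matrix $\mathbf S_k$ is distributed as $N^{-1}\sum_{i\le N}\boldsymbol\xi_i\boldsymbol\xi_i^{\mathsf T}$ for i.i.d. $\boldsymbol\xi_i\sim\mathcal N(\mathbf 0,\mathbf C)$.

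For $m>\gamma$, pooled least squares is proportional to the pooled linear discriminant. By the inverse Wishart moment formulas, the unbiased multiple of the latter satisfies
$$\mathbb E\|\hat{\boldsymbol\beta}_{\rm LS}-\boldsymbol\theta\|_{\mathbf C}^2\to\frac{\gamma(1+\Delta^2)}{m-\gamma}.\tag{2}$$

## 3. Main Results and Improvements

We first introduce the objects that enter the construction. Let
$$\mathbb D=\{z\in\mathbb C:|z-1|<\sqrt\gamma\},\qquad\mathcal I=[a,1],$$
and let $\|f\|_{\mathbb D}$ and $\|f\|_{\mathcal I}$ denote supremum norms. Since $\gamma>1$, the origin lies in $\mathbb D\setminus\mathcal I$. Let $\Phi$ map this doubly connected domain conformally onto an annulus $\{1<|w|<\varrho\}$, with $\mathcal I$ corresponding to the unit circle and $\Phi(0)>0$. Define
$$U(z)=\frac{\log|\Phi(z)|}{\log\varrho},\qquad u=U(0)\in(0,1).\tag{3}$$
Thus $u$ is the probability that planar Brownian motion started at $0$ leaves $\mathbb D$ before touching $\mathcal I$.

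Let $\mathcal R$ be the real linear span of the functions $1/(z+\kappa)$ with $\kappa>\gamma-1$. For a local sample covariance $\mathbf S$, put
$$\chi(\lambda)=\frac{\lambda}{1-N^{-1}\operatorname{tr}\mathbf S(\mathbf S+\lambda)^{-1}}.$$
Let $\hat\lambda_\kappa$ minimize $|\chi(\lambda)-\kappa|$ over $\frac\kappa2(1-\frac\gamma{1+\kappa})\le\lambda\le\kappa$. For $f=\sum_ic_i/(z+\kappa_i)\in\mathcal R$, define
$$\mathbf T_f=\sum_ic_i\frac{\hat\lambda_{\kappa_i}}{\kappa_i}(\mathbf S+\hat\lambda_{\kappa_i})^{-1}.\tag{4}$$
Then $\mathbf T_f\hat{\boldsymbol\mu}$ is a signed combination of ridge discriminants. The adjustment of the penalty follows Dereziński et al. (2020) and Zhang & Pilanci (2023). What we need in addition is a variance bound that does not depend on the size of the coefficients $c_i$.

**Lemma 1.** *Let Assumption 1 hold and $f\in\mathcal R$. Then, uniformly over $\Theta_p$,*
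$$\|\mathbb E\mathbf T_f-f(\mathbf C)\|=o(1),\qquad\|\mathbb E\mathbf T_f^2\|\lesssim\|f\|_{\mathbb D}^2+o(1).$$

We would like to take $f=1/z$, but its pole lies in $\mathbb D$. We therefore approximate $1/z$ on $\mathcal I$, as Kong & Valiant (2018) did with polynomials to estimate a scalar functional. We then split the approximation into factors of moderate size, one for each stage.

Consider the following classical analogues of the Chebyshev polynomials (cf. Akhiezer, 1990):
$$g_j=\frac{\Phi^j+\Phi^{-j}}{\varrho^{uj}+\varrho^{-uj}},\qquad j\ge0.$$
By uniqueness of the normalized map, $\Phi(\bar z)=\overline{\Phi(z)}$. Also, $\operatorname{Im}g_j$ tends to zero at $\mathcal I$. By Schwarz reflection, $g_j$ is therefore holomorphic on all of $\mathbb D$. It is continuous on $\overline{\mathbb D}$, and
$$g_0=1,\qquad g_j(0)=1,\qquad\|g_j\|_{\mathcal I}\le2\varrho^{-uj},\qquad\|g_j\|_{\mathbb D}\le2\varrho^{(1-u)j}.$$

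With $J=\lceil\log m/(2\log\varrho)\rceil$, telescoping gives
$$\frac{1-g_J^R}{z}=\sum_{j=0}^{J-1}\sum_{i=0}^{R-1}\frac{g_j-g_{j+1}}{z}\,g_j^{\,i}\,g_{j+1}^{\,R-1-i}.\tag{5}$$
Each summand is a product $f_1\cdots f_R$ of $R$ functions holomorphic on $\mathbb D$. By the maximum principle, they satisfy
$$\|f_r\|_{\mathcal I}\lesssim\varrho^{-uj},\qquad\|f_r\|_{\mathbb D}\lesssim\varrho^{(1-u)j}.\tag{6}$$

Expanding $1/(z+\kappa)$ at $\kappa=\infty$ shows that the uniform closure of $\mathcal R$ on $\overline{\mathbb D}$ contains every real polynomial, and hence every $f_r$. We replace the factors by elements of $\mathcal R$ so close to them that (6) still holds and the sum (5) changes by at most $1/m$ on $\mathcal I$.

The ensemble uses $R$ disjoint groups of $\lfloor m/R\rfloor$ learners and treats all summands in parallel.

1. At stage 1, each learner $k$ of the first group publishes $\mathbf T_{f_1}\hat{\boldsymbol\mu}_k$.
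2. At stage $r\ge2$, each learner of group $r$ applies its own $\mathbf T_{f_r}$ to the average published at stage $r-1$ for the same summand, and publishes the result.
3. The output $\hat{\boldsymbol\beta}_{\rm ES}$ is the sum of the $RJ$ final averages.

Published coordinates are clipped to $[-p,p]$ and rounded to multiples of $1/p$. For fixed $m$, messages thus have $O(p\log p)$ bits.

**Theorem 1.** *Let Assumption 1 hold and $m\ge\max(R,2)$. The above ensemble satisfies Assumption 2, and*
$$\limsup_{p\to\infty}\mathcal E_p(\hat{\boldsymbol\beta}_{\rm ES})\lesssim\limsup_{p\to\infty}\sup_{\Theta_p}\mathbb E\|\hat{\boldsymbol\beta}_{\rm ES}-\boldsymbol\theta\|_{\mathbf C}^2\lesssim\begin{cases}m^{-Ru},&Ru<1,\\ m^{-1}\log^2m,&Ru=1,\\ m^{-1},&Ru>1.\end{cases}$$

One further stage, spent on a Newton-type correction, recovers the constant in (2).

**Proposition 1.** *Let Assumption 1 hold and $(R-1)u>1$. There are ensembles satisfying Assumption 2 for which*
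$$\limsup_{m\to\infty}\ m\,\limsup_{p\to\infty}\sup_{\Theta_p}\mathbb E\|\hat{\boldsymbol\beta}-\boldsymbol\theta\|_{\mathbf C}^2\le\gamma(1+\Delta^2).$$

This construction uses only quadratic losses, and each learner speaks only once. We next show that neither restriction affects the exponent.

## 4. Optimality

The lower bound already holds when $\mathbf C$ is the identity except on a fixed number of random directions $\mathbf v_j$. These directions have eigenvalues $t_j\in\mathcal I$ and carry the mean, $\boldsymbol\mu=\sum_j\mu_j\mathbf v_j$. A good classifier $\boldsymbol\beta$ must have $\mathbf v_j^{\mathsf T}\boldsymbol\beta/\mu_j$ close to $1/t_j$, and little mass outside the span of the $\mathbf v_j$.

The proof shows in three steps that these requirements conflict. First, an integration by parts expands $\mathbf v_j^{\mathsf T}\boldsymbol\beta$ into correlations of $\boldsymbol\beta$ with products of local matrices applied to local noise vectors. Second, $R$ stages of communication cannot produce any correlation with a product that changes learner $R$ times. This is a continuous analogue of the pointer chasing bound of Nisan & Wigderson (1993), and it truncates the expansion.

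Third, the truncated expansion interpolates the numbers $\mathbf v_j^{\mathsf T}\boldsymbol\beta/\mu_j$ by a function holomorphic on $\mathbb D$. Away from the boundary, its size is at most of order $m^{R/2}$ times the noise in $\boldsymbol\beta$. How well such a function can approximate $1/z$ on $\mathcal I$ is governed by $u$. This leads to the following theorem.

**Theorem 2.** *Let Assumption 1 hold and $m\ge2$. Every ensemble satisfying Assumption 2 obeys*
$$\liminf_{p\to\infty}\mathcal E_p(\hat{\boldsymbol\beta})\gtrsim\max\left\{\frac1m,\ \frac1{(m\log m)^{Ru}}\right\}.$$

Let $\mathcal E^*_R(m)$ be the infimum of $\limsup_p\mathcal E_p(\hat{\boldsymbol\beta})$ over all ensembles satisfying Assumption 2. Theorems 1 and 2 together give our main conclusion.

**Corollary 1.** *Under Assumption 1, for fixed $R$ and as $m\to\infty$,*
$$\mathcal E^*_R(m)=m^{-\min(1,Ru)+o(1)}.$$
*Moreover, $m\,\mathcal E_R^*(m)$ stays bounded if $R>1/u$ and diverges if $R<1/u$.*

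## 5. Explicit Description of the Exponent

Put $d=1-a$ and change variable to $y=1-z$. The Schwarz–Christoffel integral
$$F(y)=\int_d^y\frac{ds}{\sqrt{s(s-d)(\gamma-d\cdot s)}}$$
maps the upper half-plane onto a rectangle. The intervals $[0,d]$ and $[\gamma/d,\infty]$ become its vertical sides.

The inversion $y\mapsto\gamma/\bar y$ exchanges these intervals, so it corresponds to the reflection of the rectangle in its vertical midline. Hence $\operatorname{Re}F$ vanishes on $[0,d]$ and is constant on $|y|=\sqrt\gamma$. Its even extension across the real axis is harmonic on the slit disc, and is therefore proportional to $U$.

**Proposition 2.** *For $\gamma>1$ and $0<a<1$, we have $u=F(1)/F(\sqrt\gamma)$. For fixed $\gamma$, $u\to1$ as $a\to1$, while*
$$\frac1u\sim\frac12\sqrt{\frac{\gamma-1}{a}}\int_1^{\sqrt\gamma}\frac{ds}{\sqrt{s(s-1)(\gamma-s)}}\qquad\text{as }a\to0.$$

For the first limit, $F(1)$ diverges while $F(\sqrt\gamma)-F(1)$ stays bounded. For the second, $F(1)\sim2\sqrt{a/(\gamma-1)}$.

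As an illustration, take $n=p/2$. For condition number $2$, quadrature gives $u\approx0.78$, so the rate $1/m$ takes two stages. For condition number $100$, it gives $u\approx0.15$, so seven stages are necessary and sufficient.

## 6. Conclusion

For Gaussian mixtures with unknown covariance and training sets smaller than the dimension, each stage of an optimal ensemble adds the same amount $u$ to the error exponent, until the rate of pooled least squares is reached. Quadratic losses attain this exponent, and no other local computation improves it with $o(p^2)$-bit messages.

Our bounds differ by a power of $\log m$ when $Ru\le1$. In particular, they do not decide whether the rate $1/m$ is attainable when $Ru=1$. We have also not treated non-Gaussian data, or a number of learners that grows with $p$.

## References

Akhiezer, N. I. *Elements of the Theory of Elliptic Functions*. AMS, 1990.

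Arjevani, Y. and Shamir, O. Communication complexity of distributed convex learning and optimization. In *NeurIPS*, 2015.

Bai, Z. and Silverstein, J. W. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2010.

Boharon, D. and Dar, Y. Transfer learning of linear regression with multiple pretrained models: Benefiting from more pretrained models via overparameterization debiasing. arXiv:2602.16531, 2026.

Braverman, M., Garg, A., Ma, T., Nguyen, H. L., and Woodruff, D. P. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In *STOC*, 2016.

Collins, B. and Śniady, P. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Communications in Mathematical Physics*, 264, 2006.

Dereziński, M., Bartan, B., Pilanci, M., and Mahoney, M. W. Debiasing distributed second order optimization with surrogate sketching and scaled regularization. In *NeurIPS*, 2020.

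Dobriban, E. and Sheng, Y. WONDER: Weighted one-shot distributed ridge regression in high dimensions. *Journal of Machine Learning Research*, 21, 2020.

Dobriban, E. and Sheng, Y. Distributed linear regression by averaging. *Annals of Statistics*, 49, 2021.

Jordan, M. I., Lee, J. D., and Yang, Y. Communication-efficient distributed statistical inference. *Journal of the American Statistical Association*, 114, 2019.

Kong, W. and Valiant, G. Estimating learnability in the sublinear data regime. In *NeurIPS*, 2018.

Mai, X. and Liao, Z. High dimensional classification via empirical risk minimization: Improvements and optimality. arXiv:1905.13742v1, 2019.

Meckes, E. S. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

Nisan, N. and Wigderson, A. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 22, 1993.

Rangan, S., Schniter, P., and Fletcher, A. K. Vector approximate message passing. *IEEE Transactions on Information Theory*, 65, 2019.

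Ransford, T. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

Rosenblatt, J. D. and Nadler, B. On the optimality of averaging in distributed statistical learning. *Information and Inference*, 5, 2016.

Rubio, F. and Mestre, X. Spectral convergence for a general class of random matrices. *Statistics & Probability Letters*, 81, 2011.

Shamir, O., Srebro, N., and Zhang, T. Communication-efficient distributed optimization using an approximate Newton-type method. In *ICML*, 2014.

Simchowitz, M., El Alaoui, A., and Recht, B. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In *STOC*, 2018.

Taheri, H., Pedarsani, R., and Thrampoulidis, C. Optimality of least-squares for classification in Gaussian-mixture models. In *ISIT*, 2020.

Zhang, F. and Pilanci, M. Optimal shrinkage for distributed second-order optimization. In *ICML*, 2023.

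---

# Supplementary Material

## A. Proofs

We use three standard facts.

**(F1)** (Rubio & Mestre, 2011.) Suppose that $a\mathbf I\preceq\mathbf C\preceq\mathbf I$, that $\lambda$ stays in a compact subset of $(0,\infty)$, and that $\kappa>0$ solves
$$\lambda=\kappa\big(1-N^{-1}\operatorname{tr}\mathbf C(\mathbf C+\kappa)^{-1}\big).\tag{7}$$
Then $\operatorname{tr}\mathbf W\big[\frac\lambda\kappa(\mathbf S+\lambda)^{-1}-(\mathbf C+\kappa)^{-1}\big]=o_P(1)$ for deterministic $\mathbf W$ of bounded trace norm.

**(F2)** (Bai & Silverstein, 2010; Collins & Śniady, 2006.) If $\mathbf C=\mathbf I$, the norms $\|\mathbf S_k\|$ have bounded moments. Normalized traces of polynomials in $\mathbf S_1,\dots,\mathbf S_m$ converge in probability to those of free variables with the Marchenko–Pastur law $\varpi$. For $z<0$, the integral $\int(x-z)^{-1}d\varpi(x)$ is the unique positive solution $s$ of $s(1-\gamma-z-\gamma zs)=1$.

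**(F3)** (Meckes, 2019, Chapter 5.) If $\mathbf O$ is Haar distributed on $SO(\ell)$, $\ell\ge3$, and $F$ is $L$-Lipschitz in Frobenius norm, then $P(F(\mathbf O)>\mathbb EF+\varepsilon)\le e^{-c\ell\varepsilon^2/L^2}$ for an absolute constant $c>0$.

### A.1. Proof of Lemma 1

For uniformity, it suffices to work along arbitrary sequences of covariances $\mathbf C$ and unit vectors $\mathbf w$.

*The mean.* Given $\kappa>\gamma-1$, define $\lambda$ by (7). Since $\mathbf C\preceq\mathbf I$, for large $p$ it lies in the interval defining $\hat\lambda_\kappa$. By (F1), $\chi(\lambda)=\kappa+o_P(1)$.

The function $1/\chi$ is the normalized trace of the resolvent of the $N\times N$ matrix $(\boldsymbol\xi_i^{\mathsf T}\boldsymbol\xi_j/N)$. Hence $\chi'\ge1$ by Jensen's inequality, and
$$|\hat\lambda_\kappa-\lambda|\le2|\chi(\lambda)-\kappa|=o_P(1).$$
All the resolvents are uniformly bounded, so we may replace $\hat\lambda_\kappa$ by $\lambda$ in (4). The first claim now follows from (F1) with $\mathbf W=\mathbf w\mathbf w^{\mathsf T}$.

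*The second moment.* Let $\mathbf Q=(\mathbf S+\lambda)^{-1}$, and let $\mathbf Q_-$ be the same resolvent with $\boldsymbol\xi_1$ removed. Then
$$\mathbf Q\boldsymbol\xi_1=\frac{\mathbf Q_-\boldsymbol\xi_1}{1+\boldsymbol\xi_1^{\mathsf T}\mathbf Q_-\boldsymbol\xi_1/N}.$$
The denominator is at least one, and it equals $\kappa/\lambda+o_P(1)$ by (F1) and (7). Also, $(\mathbf Q-\mathbf Q_-)\mathbf w\to\mathbf 0$ in $L^2$. With primes denoting a second value $\kappa'$, exchangeability of the $\boldsymbol\xi_i$ gives
$$\mathbb E\,\mathbf w^{\mathsf T}\mathbf Q\mathbf S\mathbf Q'\mathbf w=\mathbb E(\mathbf w^{\mathsf T}\mathbf Q\boldsymbol\xi_1)(\boldsymbol\xi_1^{\mathsf T}\mathbf Q'\mathbf w)=\frac{\lambda\lambda'}{\kappa\kappa'}\mathbb E\,\mathbf w^{\mathsf T}\mathbf Q\mathbf C\mathbf Q'\mathbf w+o(1).$$

Let $H$ be the empirical spectral law of $\mathbf C$, and set
$$\omega_{\kappa\kappa'}=\gamma\int\frac{t^2\,dH(t)}{(t+\kappa)(t+\kappa')}\le\frac1\gamma.$$
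By (7), $\lambda-\lambda'=(\kappa-\kappa')(1-\omega_{\kappa\kappa'})+o(1)$. For $\kappa\ne\kappa'$ we have $\mathbf Q\mathbf S\mathbf Q'=(\lambda\mathbf Q-\lambda'\mathbf Q')/(\lambda-\lambda')$, so (F1) yields
$$\frac{\lambda\lambda'}{\kappa\kappa'}\mathbb E\,\mathbf w^{\mathsf T}\mathbf Q\mathbf C\mathbf Q'\mathbf w=\frac{\mathbf w^{\mathsf T}\mathbf C(\mathbf C+\kappa)^{-1}(\mathbf C+\kappa')^{-1}\mathbf w}{1-\omega_{\kappa\kappa'}}+o(1).$$
Both main terms are locally Lipschitz in $\kappa'$, uniformly in $p$, so the identity extends to $\kappa=\kappa'$.

Write $f_t(z)=(f(z)-f(t))/(z-t)$. This is the element of $\mathcal R$ with coefficients $-c_i/(t+\kappa_i)$. Put
$$\mathcal V_L(f)=\sum_{i,j}c_ic_j\sum_{l=1}^L\omega_{\kappa_i\kappa_j}^l.$$
If $H_{\mathbf w}$ is the spectral measure of $\mathbf C$ at $\mathbf w$, we have shown that
$$\mathbb E\|\mathbf T_f\mathbf w\|_{\mathbf C}^2=\int t\,[f(t)^2+\mathcal V_\infty(f_t)]\,dH_{\mathbf w}(t)+o(1).\tag{8}$$
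Directly from the definition, $\mathcal V_0=0$ and
$$\mathcal V_{L+1}(f)=\gamma\int t^2[f(t)^2+\mathcal V_L(f_t)]\,dH(t).\tag{9}$$

*Comparison with the norm on the circle.* Let $\|f\|_2^2$ be the mean of $|f|^2$ on $\partial\mathbb D$. Fix $t\in\mathcal I$, and put $r=\sqrt\gamma$ and $d=1-t$. The Poisson kernel at $t$ is $(r^2-d^2)/|z-t|^2$, which is at most $(r+d)/(r-d)$. The Poisson integral of $|f|^2$ at $t$ equals $f(t)^2+(r^2-d^2)\|f_t\|_2^2$. Therefore
$$\|f\|_2^2\ge\frac{r-d}{r+d}f(t)^2+(r-d)^2\|f_t\|_2^2\ge t^2f(t)^2+\gamma t^2\|f_t\|_2^2.$$
The last step uses $r-d\ge rt$ and $(r-d)/(r+d)\ge(r-d)^2/r^2$.

Induction in (9) now gives $\mathcal V_L(f)\le\gamma\|f\|_2^2$ for all $L$ and all $f\in\mathcal R$. Since $\|f_t\|_2\le2\|f\|_{\mathbb D}/(\sqrt\gamma-1)$ and $\mathbf C\succeq a\mathbf I$, (8) proves the second claim. ∎

### A.2. Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* Write $\|\mathbf w\|_{L^2}^2=\mathbb E\|\mathbf w\|^2$. The published vectors have bounded fourth moments as $p\to\infty$, so clipping and rounding change them by $o(1)$ in $L^2$.

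Let $\bar{\mathbf T}_f$ be the average of $\mathbf T_f$ over one group. If $\mathbf w$ is independent of that group, Lemma 1 gives
$$\|(\bar{\mathbf T}_f-f(\mathbf C))\mathbf w\|_{L^2}\lesssim\big(m^{-1/2}\|f\|_{\mathbb D}+o(1)\big)\|\mathbf w\|_{L^2}.\tag{10}$$
Likewise, $\hat{\boldsymbol\mu}_k$ is independent of $\mathbf S_k$ and $\mathbb E\|\hat{\boldsymbol\mu}_k\|^2\lesssim1$. So the first-stage average differs from $f_1(\mathbf C)\boldsymbol\mu$ by $\lesssim m^{-1/2}\|f_1\|_{\mathbb D}+o(1)$ in $L^2$.

Fix a summand of (5) with index $j$, and let $\mathbf w_r$ be its average at stage $r$. Since $\varrho^j\le\sqrt m$, induction on $r$ using (6) and (10) gives
$$\|\mathbf w_r\|_{L^2}\lesssim\varrho^{-ruj}+o(1),\qquad\|\mathbf w_r-(f_1\cdots f_r)(\mathbf C)\boldsymbol\mu\|_{L^2}\lesssim m^{-1/2}\varrho^{(1-ru)j}+o(1).$$
Summing over (5) and using $\|g_J^R\|_{\mathcal I}\lesssim m^{-Ru/2}$, we obtain
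$$\|\hat{\boldsymbol\beta}_{\rm ES}-\boldsymbol\theta\|_{L^2}\lesssim m^{-Ru/2}+m^{-1/2}\sum_{j<J}\varrho^{(1-Ru)j}+o(1).$$
Evaluating the geometric sum and applying (1) completes the proof. ∎

*Proof of Proposition 1.* Since $u<1$, we have $R\ge3$. For large $m$, reserve two disjoint sets of $m_0=\lceil m/\log m\rceil$ learners, and let $m_1=m-2m_0$.

At stage 1, the first reserved set produces the one-stage estimate $\boldsymbol\beta_1$ of Theorem 1. Its limiting mean square error is $\lesssim m_0^{-u}$.

At stage 2, the $m_1$ unreserved learners publish $\hat{\boldsymbol\mu}_k-\mathbf S_k\boldsymbol\beta_1$. The average is $\mathbf r=\mathbf C(\boldsymbol\theta-\boldsymbol\beta_1)+\boldsymbol\zeta$, where the Wishart second moment gives
$$\mathbb E\|\mathbf C^{-1}\boldsymbol\zeta\|_{\mathbf C}^2=\frac p{nm_1}+\frac{p+1}{Nm_1}\mathbb E\|\boldsymbol\beta_1\|_{\mathbf C}^2.$$

The second reserved set then runs the $(R-2)$-stage construction with $\mathbf r$ in place of $\hat{\boldsymbol\mu}_k$. By the preceding proof, it returns $\mathbf C^{-1}\mathbf r$ with limiting mean square error
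$$\lesssim m_0^{-u}\,m_0^{-\min(1,(R-2)u)}\log^2m.$$
This is $o(1/m)$ as $m\to\infty$, because $(R-1)u>1$. Add the result to $\boldsymbol\beta_1$. Since $\boldsymbol\beta_1+\mathbf C^{-1}\mathbf r=\boldsymbol\theta+\mathbf C^{-1}\boldsymbol\zeta$, the claim follows. ∎

### A.3. A prior and three lemmas

Fix distinct $t_1,\dots,t_q\in\mathcal I$ and positive weights $\pi_j$ summing to one. They may depend on $m$ but not on $p$. Draw a uniform orthonormal frame $\mathbf V=[\mathbf v_1,\dots,\mathbf v_q]$, and set
$$\mathbf C=\mathbf I+\sum_j(t_j-1)\mathbf v_j\mathbf v_j^{\mathsf T},\qquad\boldsymbol\mu=\sum_j\mu_j\mathbf v_j,\qquad\mu_j=\Delta\sqrt{\pi_jt_j}.$$
This prior is supported on $\Theta_p$. From now on, probabilities include the draw of $\mathbf V$.

Write $\boldsymbol\Pi=\mathbf I-\mathbf V\mathbf V^{\mathsf T}$, $\boldsymbol\eta_k=\hat{\boldsymbol\mu}_k-\boldsymbol\mu$ and $\mathbf M_k=\frac Nn\mathbf S_k+\hat{\boldsymbol\mu}_k\hat{\boldsymbol\mu}_k^{\mathsf T}$. For a fixed index $j$, define
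$$\mathbf z_k=\boldsymbol\Pi\Big(\frac{\mu_j}{t_j}\hat{\boldsymbol\mu}_k-\frac{1-t_j}{t_j}\mathbf M_k\mathbf v_j\Big),\qquad\mathbf a=\sum_{k=1}^m\mathbf z_k-\gamma\mathbf v_j.$$
The first lemma is an instance of Stein's identity on the sphere.

**Lemma 2.** *If $\mathbf w$ is a function of all training sets and the seed, with uniformly bounded norm, then $\mathbf w^{\mathsf T}\mathbf a=o_P(1)$.*

*Proof.* Condition on the data, the seed, and all $\mathbf v_i$ with $i\ne j$. Then $\mathbf v_j$ lies on a sphere of dimension $p-q$, with density proportional to $e^\Lambda$, where
$$\Lambda=n\sum_k\Big(\frac{\mu_j}{t_j}\hat{\boldsymbol\mu}_k^{\mathsf T}\mathbf v_j-\frac{1-t_j}{2t_j}\mathbf v_j^{\mathsf T}\mathbf M_k\mathbf v_j\Big).$$
The spherical gradient of $\Lambda$ is $n\sum_k\mathbf z_k$. The tangent field $\boldsymbol\Pi\mathbf w$ has divergence $-(p-q)\mathbf w^{\mathsf T}\mathbf v_j$.

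Put $\psi=\mathbf w^{\mathsf T}(\sum_k\mathbf z_k-\frac{p-q}n\mathbf v_j)$. The divergence of $\psi e^\Lambda\boldsymbol\Pi\mathbf w$ integrates to zero, so
$$n\,\mathbb E\psi^2=-\mathbb E[\mathbf w^{\mathsf T}\boldsymbol\Pi\nabla\psi].$$
The norm of $\nabla\psi$ is at most a constant times $1+\sum_k(\|\hat{\boldsymbol\mu}_k\|+\|\mathbf M_k\|)$, which has bounded expectation. Hence $\mathbb E\psi^2=O(1/n)$. Finally, $(p-q)/n\to\gamma$. ∎

For $t\in\mathcal I$ and $x\ge0$, let
$$L_t(x)=(1-t)x+t(\gamma-1+t),\qquad\phi_t(x)=\frac{\gamma t}{L_t(x)},\qquad\mathbf B_k(t)=\phi_t(\mathbf S_k)-\mathbf I.$$
These matrices have deterministically bounded norms. Call a sequence of indices *reduced* if consecutive indices differ, and define
$$\mathbf y(t)=\sum_{r=1}^R\ \sum_{(k_1,\dots,k_r)\text{ reduced}}\mathbf B_{k_r}(t)\cdots\mathbf B_{k_2}(t)\,\phi_t(\mathbf S_{k_1})\boldsymbol\eta_{k_1}.$$
Set also
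$$K(t,s)=\frac\gamma{\gamma-(1-t)(1-s)},\qquad\mathcal K=\gamma\sum_{r=1}^Rm(m-1)^{r-1}(K-1)^{r-1}K.$$

**Lemma 3.** *For fixed $t,s\in\mathcal I$,*
$$p^{-1}\operatorname{tr}\mathbf B_k(t)=o_P(1),\qquad\mathbf V^{\mathsf T}\mathbf y(t)=o_P(1),\qquad\mathbf y(t)^{\mathsf T}\mathbf y(s)=\mathcal K(t,s)+o_P(1).$$

*Proof.* Each $\mathbf S_k$ differs from a white Wishart matrix by a matrix of bounded rank and norm $O_P(1)$. By polynomial approximation, (F2) therefore applies to products of continuous functions of the $\mathbf S_k$.

For $t<1$, the root of $L_t$ is $z=-t(\gamma-1+t)/(1-t)$. At this point the equation in (F2) is solved by $(1-t)/(\gamma t)$. Thus $\int\phi_t\,d\varpi=1$, which also holds for $\phi_1=1$. This proves the first claim.

Next, divide the identity
$$(1-s)L_t-(1-t)L_s=(t-s)\big(\gamma-(1-t)(1-s)\big)$$
by $L_tL_s$ and integrate. This gives $\int\phi_t\phi_s\,d\varpi=K(t,s)$ for $t\ne s$, and by continuity for $t=s$.

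Given $\mathbf V$ and the $\mathbf S_k$, the $\boldsymbol\eta_k$ are independent $\mathcal N(\mathbf 0,\mathbf C/n)$ vectors. This proves the second claim. It also gives, for any bounded matrix function $\mathbf W$ of the $\mathbf S_k$,
$$\boldsymbol\eta_k^{\mathsf T}\mathbf W\boldsymbol\eta_l=\mathbf 1_{k=l}\,\gamma p^{-1}\operatorname{tr}\mathbf W+o_P(1).$$
So only pairs of sequences with the same first index $k_1$ contribute to $\mathbf y(t)^{\mathsf T}\mathbf y(s)$.

Reduced products of centered free variables are orthogonal for the trace unless their index sequences agree. When they agree, the inner product factorizes. For a contributing pair, use cyclicity of the trace to merge the two innermost factors into $(\phi_t\phi_s)(\mathbf S_{k_1})$, and split this into $K(t,s)\mathbf I$ and a centered part.

The centered part gives the inner product of a reduced product ending in $k_1$ with one that does not, so it contributes zero. The scalar part contributes $\gamma K(K-1)^{r-1}$ for identical sequences of length $r$, and zero otherwise. There are $m(m-1)^{r-1}$ reduced sequences of length $r$, which proves the third claim. ∎

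The next lemma is the only place where the limit on communication enters.

**Lemma 4.** *Let Assumption 2 hold, and let $\mathbf e$ be a function of the published strings and the seed with $\|\mathbf e\|\le1$. Write $\mathbf B_k=\mathbf B_k(t_j)$. For every reduced sequence $(k_0,\dots,k_R)$,*
$$\mathbf e^{\mathsf T}\mathbf B_{k_R}\cdots\mathbf B_{k_1}\mathbf z_{k_0}=o_P(1).$$

*Proof.* Given $\mathbf V$, the law of the vectors $y_i\mathbf x_i$ is invariant under the subgroup of $SO(p)$ that fixes every $\mathbf v_i$. We may therefore generate training set $k$ by applying an independent Haar element $\mathbf O_k$ of this subgroup to a preliminary training set. Marking preliminary quantities with a superscript $0$, we have
$$\mathbf B_k=\mathbf O_k\mathbf B_k^0\mathbf O_k^{\mathsf T},\qquad\mathbf z_k=\mathbf O_k\mathbf z_k^0.$$
Let $\mathcal F_{-1}$ be generated by $\mathbf V$, the preliminary training sets, the labels and the seed. After division by $\mathcal F_{-1}$-measurable factors of size $O_P(1)$, we may assume $\|\mathbf B_k^0\|\le1$ and $\|\mathbf z_k^0\|\le1$.

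Put $\mathbf w_0=\mathbf z_{k_0}$ and $\mathbf w_r=\mathbf B_{k_r}\mathbf w_{r-1}$. Define
$$\mathcal F_0=\mathcal F_{-1}\vee\sigma(\mathbf w_0),\qquad\mathcal F_r=\mathcal F_{r-1}\vee\sigma(\mathbf O_{k_r}^{\mathsf T}\mathbf w_{r-1},\mathbf w_r).$$
Each newly revealed vector is the image of an already known vector under a single $\mathbf O_k$ or its transpose. Consequently, given $\mathcal F_r$, the $\mathbf O_k$ are independent and uniform subject to the revealed constraints. This is the usual conditioning argument for Haar matrices (e.g., Rangan et al., 2019). Explicitly, $\mathbf O_k=\mathbf G_k\bar{\mathbf O}_k$, where $\bar{\mathbf O}_k$ is known and $\mathbf G_k$ is Haar among the rotations that fix pointwise a known subspace $\mathcal U_k$ of dimension at most $q+2R+1$.

Let $\tau_r$ be the transcript of the first $r$ stages. We prove the following statement by induction on $r$.

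> $(\mathrm H_r)$ If $\mathbf P$ is an orthogonal projection, measurable with respect to $\mathcal F_{r-1}\vee\sigma(\tau_r)$, whose rank is at most a deterministic $d_p=o(p)$, then $\mathbf P\mathbf w_r=o_P(1)$.

The lemma follows from $(\mathrm H_R)$ applied to the projection on $\mathbb R\mathbf e$. The statement $(\mathrm H_0)$ holds because, given $\mathcal F_{-1}$, the vector $\mathbf w_0$ is uniform on a sphere in a space of dimension $p-q$.

Let $r\ge1$ and $k=k_r$, and condition throughout on $\mathcal F_{r-2}$. Write $\mathbf O=\mathbf O_k$ and $\mathbf O'=(\mathbf O_l)_{l\ne k}$. Since $k_{r-1}\ne k$, the vectors revealed in $\mathcal F_{r-1}$, including $\mathbf w_{r-1}$, are functions of $\mathbf O'$.

For a fixed transcript $\tau$, the event $\{\tau_{r-1}=\tau\}$ imposes a separate condition on each training set. It is therefore a product set in $(\mathbf O,\mathbf O')$, and these two remain independent given this event. Denote the resulting law of $\mathbf O'$ by $\mathbb P_\tau$.

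*Step 1: removing the predictable directions.* Choose $A_p\to\infty$ with $A_p(b_p+1)=o(p^2)$. The matrix $\int\mathbf w_{r-1}\mathbf w_{r-1}^{\mathsf T}d\mathbb P_\tau$ has trace at most one. Let $\mathbf P_\tau$ project on the sum of $\mathcal U_k$ and the eigenspaces of this matrix with eigenvalue above $A_p/p$. Its rank is at most $p/A_p+O(1)$, so $(\mathrm H_{r-1})$ gives $\mathbf P_{\tau_{r-1}}\mathbf w_{r-1}=o_P(1)$.

It thus suffices to treat $\tilde{\mathbf w}=(\mathbf I-\mathbf P_\tau)\mathbf w_{r-1}$. This vector is orthogonal to $\mathcal U_k$ and satisfies
$$\int\tilde{\mathbf w}\tilde{\mathbf w}^{\mathsf T}d\mathbb P_\tau\preceq\frac{A_p}p\mathbf I.\tag{11}$$

*Step 2: a fixed message.* Let $\varsigma$ be the string published by learner $k$ at stage $r$. The other strings of that stage are functions of $(\tau,\mathbf O')$, so $\mathbf P=\mathbf P(\tau,\varsigma,\mathbf O')$. For each fixed pair $(\tau,\varsigma)$, define
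$$F_{\tau,\varsigma}(\mathbf O)=\Big(\int\|\mathbf P(\tau,\varsigma,\mathbf O')\,\mathbf O\mathbf B_k^0\mathbf O^{\mathsf T}\tilde{\mathbf w}\|^2\,d\mathbb P_\tau(\mathbf O')\Big)^{1/2}.$$
By (11), this function is $2\sqrt{A_p/p}$-Lipschitz in Frobenius norm.

We bound its mean under the law of $\mathbf O$ given $\mathcal F_{r-2}$ alone. Fix $\mathbf O'$, so that $\mathbf P$ and $\tilde{\mathbf w}$ are fixed. The vector $\mathbf G_k^{\mathsf T}\tilde{\mathbf w}$ is uniform on a sphere in $\mathcal U_k^\perp$. Split $\mathbf B_k\tilde{\mathbf w}$ into three parts.

- Its component in $\mathcal U_k$ has mean square $O(1/p)$.
- Its component along $\tilde{\mathbf w}$ is given by a quadratic form in a uniform vector, and has mean square at most $2(p^{-1}\operatorname{tr}\mathbf B_k^0)^2+O(1/p)$.
- The remainder has a law invariant under the rotations that fix $\mathcal U_k$ and $\tilde{\mathbf w}$. Its image under $\mathbf P$ therefore has mean square $O(d_p/p)$.

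By Lemma 3, the conditional mean of $F_{\tau,\varsigma}$ is $o_P(1)$, uniformly in $(\tau,\varsigma)$.

*Step 3: all messages.* By (F3) applied to $\mathbf G_k$, each $F_{\tau,\varsigma}$ exceeds its mean by $\varepsilon$ with probability at most $\exp(-c'\varepsilon^2p^2/A_p)$. There are at most $2^{mRb_p}$ pairs $(\tau,\varsigma)$. By the choice of $A_p$, a union bound gives $\max_{\tau,\varsigma}F_{\tau,\varsigma}(\mathbf O)=o_P(1)$.

The string actually published is a function of $(\tau_{r-1},\mathbf O)$. By the conditional independence noted above,
$$\mathbb E\big[\|\mathbf P\mathbf B_k\tilde{\mathbf w}\|^2\,\big|\,\mathcal F_{r-2},\tau_{r-1},\mathbf O\big]\le\max_{\tau,\varsigma}F_{\tau,\varsigma}(\mathbf O)^2=o_P(1).$$
This proves $(\mathrm H_r)$. ∎

### A.4. Proof of Theorem 2

Let $\mathbf e=\hat{\boldsymbol\beta}/\|\hat{\boldsymbol\beta}\|$, with $\mathbf e=\mathbf 0$ if $\hat{\boldsymbol\beta}=\mathbf 0$. Let $\boldsymbol\beta=\hat{\boldsymbol\beta}^\parallel$, which is a multiple of $\mathbf e$ of norm at most $\Delta/\sqrt a$. With $h_j=\mathbf v_j^{\mathsf T}\boldsymbol\beta/\mu_j$, we have
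$$\mathcal D^2:=\|\boldsymbol\beta-\boldsymbol\theta\|_{\mathbf C}^2=\Delta^2\sum_j\pi_j(1-t_jh_j)^2+\|\boldsymbol\Pi\boldsymbol\beta\|^2\le\Delta^2.\tag{12}$$
By (1), it suffices to bound $\mathcal D^2$ from below, with probability tending to one, under some prior of Section A.3.

*The bound $1/m$.* Take $q=1$ and $t_1=1$. Then $\mathbf z_k=\Delta\boldsymbol\Pi\boldsymbol\eta_k$, so $\|\sum_k\mathbf z_k\|^2=\Delta^2\gamma m+o_P(1)$. Lemma 2 and the Cauchy–Schwarz inequality give $\|\boldsymbol\Pi\boldsymbol\beta\|^2\ge\gamma h_1^2/m-o_P(1)$. Minimizing (12) over $h_1$ yields
$$\mathcal D^2\ge\frac{\gamma\Delta^2}{\gamma+m\Delta^2}-o_P(1).$$
This also proves the theorem for $m$ below any fixed threshold, so we may now assume that $m$ is large.

*The truncated expansion.* Consider a general prior and fix $j$. We have $\mathbf V^{\mathsf T}\boldsymbol\eta_k=o_P(1)$ and $\mathbf v_i^{\mathsf T}\mathbf S_k\mathbf v_j=t_j\mathbf 1_{i=j}+o_P(1)$. Substituting these in the definition of $\mathbf z_k$ gives
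$$\mathbf z_k-\gamma\mathbf v_j=\mu_j\boldsymbol\eta_k-t_j^{-1}L_{t_j}(\mathbf S_k)\mathbf v_j+o_P(1).$$
Multiply by $\phi_{t_j}(\mathbf S_k)=\mathbf I+\mathbf B_k$, and use $\mathbf z_k-\gamma\mathbf v_j=\mathbf a-\sum_{l\ne k}\mathbf z_l$. We obtain the cavity-type recursion
$$\mathbf z_k=\mu_j\phi_{t_j}(\mathbf S_k)\boldsymbol\eta_k+\mathbf B_k\sum_{l\ne k}\mathbf z_l-\mathbf B_k\mathbf a+o_P(1).$$

Substituting this $R$ times in $\gamma\mathbf v_j=\sum_k\mathbf z_k-\mathbf a$ gives
$$\gamma\mathbf v_j=\mu_j\mathbf y(t_j)+\sum_{(k_0,\dots,k_R)\text{ reduced}}\mathbf B_{k_R}\cdots\mathbf B_{k_1}\mathbf z_{k_0}-\mathbf W\mathbf a+o_P(1).$$
Here $\mathbf W$ is a polynomial in the $\mathbf B_k$, hence a bounded function of the data.

Take the inner product with $\mathbf e$. Lemma 4 removes the sum, and Lemma 2 with $\mathbf w=\mathbf W^{\mathsf T}\mathbf e$ removes the term $\mathbf W\mathbf a$. Since $\boldsymbol\beta$ is a bounded multiple of $\mathbf e$ and $\mathbf V^{\mathsf T}\mathbf y(t_j)=o_P(1)$,
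$$\gamma h_j=\mathbf y(t_j)^{\mathsf T}\boldsymbol\Pi\boldsymbol\beta+o_P(1),\qquad j=1,\dots,q.\tag{13}$$

*A holomorphic interpolant.* The kernel $\mathcal K(t,s)$ is a power series in $(1-t)(1-s)$ with positive coefficients, convergent on $\mathbb D\times\mathbb D$. Hence $\boldsymbol\Gamma=(\mathcal K(t_i,t_j))_{i,j}$ is positive definite. By Lemma 3, it is the limiting Gram matrix of the $\mathbf y(t_j)$. With $\mathbf h=(h_j)_j$, Bessel's inequality and (13) give
$$\gamma^2\mathbf h^{\mathsf T}\boldsymbol\Gamma^{-1}\mathbf h\le\|\boldsymbol\Pi\boldsymbol\beta\|^2+o_P(1).$$

The function $h(z)=\sum_j(\boldsymbol\Gamma^{-1}\mathbf h)_j\mathcal K(z,t_j)$ is holomorphic on $\mathbb D$ and satisfies $h(t_j)=h_j$. By Cauchy–Schwarz, $|h(z)|^2\le\mathcal K(z,\bar z)\,\mathbf h^{\mathsf T}\boldsymbol\Gamma^{-1}\mathbf h$.

Put $X=(m\log m)^R$ and $\sigma^2=\mathcal D^2+1/X\le\Delta^2+1$. With probability tending to one,
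$$|h(z)|^2\le R\,\sigma^2m^R\big(1-|z-1|^2/\gamma\big)^{-R}\qquad\text{for all }z\in\mathbb D.\tag{14}$$
This bound has the same form for every choice of the $t_j$ and $\pi_j$.

*Choice of the prior.* Let $\delta=(1-u)/(2\log m)$ and
$$\Omega=\{z\in\mathbb D\setminus\mathcal I:U(z)<1-\delta\}.$$
This domain contains $0$. Seen from $0$, its outer boundary has harmonic measure $u'=u/(1-\delta)$, which is less than one and at most $u+\delta$. Let $\nu$ be the normalized restriction of this harmonic measure to $\mathcal I$.

On the annulus $1\le|z-1|\le\sqrt\gamma$, the maximum principle gives
$$1-U(z)\le\frac{\log(\sqrt\gamma/|z-1|)}{\log\sqrt\gamma}.$$
Every point of the outer boundary of $\Omega$ therefore satisfies
$$1-|z-1|^2/\gamma\ge1-\gamma^{-\delta}\gtrsim1/\log m.\tag{15}$$

For fixed $m$, the holomorphic functions satisfying (14) with $\sigma^2\le\Delta^2+1$ are uniformly bounded and equicontinuous on $\mathcal I$. We can thus choose $\sum_j\pi_j\delta_{t_j}$, a discretization of $\nu$ independent of $p$, such that all of them satisfy
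$$\int|1-th(t)|^2d\nu(t)\le\sum_j\pi_j|1-t_jh(t_j)|^2+\frac1X.\tag{16}$$
This fixes the prior.

*Conclusion.* Let $g(z)=1-zh(z)$, so that $g(0)=1$, and work on the event (14). By (12) and (16), $\int|g|^2d\nu\lesssim\sigma^2$. By (14) and (15), on the outer boundary of $\Omega$,
$$|g|^2\lesssim1+\sigma^2X\lesssim\sigma^2X.$$
We now argue as in the two-constants theorem (Ransford, 1995). Subharmonicity of $\log|g|$ and Jensen's inequality give
$$1=|g(0)|^2\le\Big(\int|g|^2d\nu\Big)^{1-u'}\Big(\max_{U=1-\delta}|g|^2\Big)^{u'}\lesssim\sigma^2X^{u'}\lesssim\sigma^2X^u,$$
where the last step uses $X^\delta\lesssim1$.

Hence, with probability tending to one, $\mathcal D^2\ge cX^{-u}-X^{-1}$ for a constant $c>0$ depending only on $\gamma,a,\Delta,R$. Since $u<1$, this is at least $\frac c2(m\log m)^{-Ru}$ for all large $m$. ∎
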